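# Bounding Causal Effects under Markov Equivalence: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational data rarely fix the effect of an intervention, but they often confine it to an interval. Bellot (2024) gave closed-form intervals for the setting in which only a Partial Ancestral Graph (PAG) is known. His proof uses a manipulated graph and two do-calculus derivations. In this paper, we obtain the lower bound from one inclusion of events, and the upper bound by summing the lower bound. The argument also exposes a missing condition: as published, both bounds are false for some PAGs. We characterize the inputs on which they hold, prove them unchanged on all those inputs, and repair them on the others by altering one set. The comparison with the natural bounds and the soundness of the repaired algorithm follow.

## 1 Introduction

Many decisions rest on the distribution $P_{\mathbf x}(\mathbf y)$ of an outcome under an action that has never been tried. When some common causes are hidden, models that agree on every observation may disagree on this distribution. *Partial identification* asks for an interval that contains all their answers.

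Robins (1989) and Manski (1990) found an interval that needs no structural knowledge. A causal diagram permits narrower ones (Balke and Pearl, 1997; Kang and Tian, 2006; Zhang and Bareinboim, 2020). Independence tests, however, recover only an equivalence class of diagrams, summarized by a PAG. Jaber et al. (2018, 2019) solved point identification from a PAG with the algorithm IDP. The main result of Bellot (2024), his Props. 3 and 4, bounds the factors on which IDP fails. His Props. 5 and 6 compare these bounds with those of Robins and Manski and assemble them into an algorithm, Partial IDP.

The published proof is the only one we know of. It passes to a manipulated PAG, chooses latent variables that block back-door paths, argues for three $d$-separations, and then gives a separate do-calculus derivation for each bound. None of these steps is needed. Our contributions are as follows.

- **Section 4.** We prove each bound with one displayed inequality, working directly from the structural equations. The statements hold for every PAG and differ from Bellot's only in the definition of one set.
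- **Section 5.** We show that this difference costs nothing. Where the two sets coincide, our statements are Bellot's. Where they differ, both published bounds are false, even for positive and faithful models. A six-variable example shows that the error reaches the output of Partial IDP.

### 1.1 Preliminaries

Bold capitals are sets of variables, and lower case letters are their values. A structural causal model (SCM) has finite-valued observed variables $\mathbf V$, mutually independent exogenous variables $\mathbf U$, and acyclic assignments $V\leftarrow f_V(\mathbf{Pa}_V,\mathbf U_V)$ (Pearl, 2009). Its diagram has $X\to Y$ if $X\in\mathbf{Pa}_Y$, and $X\leftrightarrow Y$ if $\mathbf U_X\cap\mathbf U_Y\ne\emptyset$. The intervention $do(\mathbf x)$ replaces the assignments of $\mathbf X$ by constants and produces the distribution $P_{\mathbf x}$.

For $\mathbf D\subseteq\mathbf V$, put $Q[\mathbf D]=P_{\mathbf v\setminus\mathbf d}(\mathbf d)$, so that $Q[\mathbf V]=P(\mathbf v)$ and $Q[\emptyset]=1$. We regard $Q[\mathbf D]$ as a function of the full assignment $\mathbf v$. A sum, maximum or minimum varies the indicated coordinates and holds the others fixed.

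## 2 Problem Formulation

An SCM is *compatible* with a PAG $\mathcal P$ if its diagram belongs to the class that $\mathcal P$ represents.

**Definition 1 (Valid bound).** A bound is *valid* for $\mathcal P$ if it holds at every assignment in every SCM compatible with $\mathcal P$.

The baseline is given by the *natural bounds* of Robins and Manski,

$$P(\mathbf x,\mathbf y)\le P_{\mathbf x}(\mathbf y)\le P(\mathbf x,\mathbf y)+1-P(\mathbf x).$$

The task is to improve on them by finding valid bounds on $Q[\mathbf S]$ from a known $Q[\mathbf C]$, where $\emptyset\ne\mathbf S\subset\mathbf C\subseteq\mathbf V$.

## 3 Equivalence Classes and What They Exclude

Every diagram has a maximal ancestral graph (MAG). It joins two nodes when no set $d$-separates them, and the edge has a tail at $X$ exactly when $X$ is an ancestor of the other endpoint (Richardson and Spirtes, 2002). The PAG retains the marks common to all Markov equivalent MAGs and shows the others as circles. As in Bellot (2024), there is no selection bias. Certain directed edges are *visible*, which guarantees that no compatible model confounds their endpoints (Zhang, 2008a, Lemma 9). The induced subgraph $\mathcal P_{\mathbf C}$ inherits marks and visibility from $\mathcal P$.

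**Notation.** Let $X$ and $Y$ be adjacent. If their edge has no arrowhead at $X$, then $X$ is a *possible parent* of $Y$ and $Y$ is a *possible child* of $X$. If it is not visible, they are *possible spouses* ($\mathrm{PossSp}$). Possible ancestors ($\mathrm{PossAn}$) and possible descendants ($\mathrm{PossDe}$) are the reflexive, transitive closures of the first two relations. We let $\mathrm{PossPa}(\mathbf D)$ consist of $\mathbf D$ and its possible parents, matching the inclusive convention for parents in Bellot's proofs.

The bounds rely on two facts about a compatible SCM.

- **(F1)** A parent is a possible parent.
- **(F2)** Two variables that share an exogenous argument are possible spouses.

In either case no set $d$-separates the pair, so it is adjacent in $\mathcal P$. In the first case the MAG has a tail at the parent, so $\mathcal P$ has no arrowhead there. In the second the pair is confounded, so its edge is not visible.

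A *bucket* is a connected component under edges with two circles. A *partial topological order* $\mathbf S_1\prec\dots\prec\mathbf S_k$ of $\mathbf S$ lists its buckets so that no compatible diagram has an arrow from a later block to an earlier one. Such an order always exists (Jaber et al., 2018, Prop. 4).

## 4 Bounding Causal Effects

Fix $\mathcal P$ and $\mathbf S\subset\mathbf C\subseteq\mathbf V$. Following Bellot, define

$$
\begin{aligned}
\mathbf W&=\mathrm{PossAn}(\mathbf S)_{\mathcal P_{\mathbf C}}, &
\mathbf R&=\mathbf W\setminus\mathbf S,\\
\mathbf T&=\mathrm{PossSp}(\mathbf S)_{\mathcal P_{\mathbf C}}\setminus\mathbf S, &
\mathbf Z&=\mathrm{PossPa}(\mathbf W)_{\mathcal P}\setminus\mathrm{PossPa}(\mathbf S)_{\mathcal P}.
\end{aligned}
$$

For $\mathbf A\subseteq\mathbf R$ and $\mathbf B=\mathbf R\setminus\mathbf A$, write

$$L=\frac{Q[\mathbf W]}{\sum_{\mathbf s,\mathbf b}Q[\mathbf W]},$$

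with $0/0=0$. This ratio can be computed from $Q[\mathbf C]$, because $Q[\mathbf W]=\sum_{\mathbf c\setminus\mathbf w}Q[\mathbf C]$ by (F1) and Lemma 1 in Appendix B. Bellot's choice of $\mathbf A$ and ours are, respectively,

$$
\mathbf A^\circ=\mathbf R\setminus\mathrm{PossDe}(\mathbf T)_{\mathcal P_{\mathbf C}},
\qquad
\mathbf A^*=\mathbf R\setminus\mathrm{PossDe}(\mathbf S\cup\mathbf T)_{\mathcal P_{\mathbf C}}.
$$

**Proposition 1 (Lower bound).** *With $\mathbf A=\mathbf A^*$, every SCM compatible with $\mathcal P$ satisfies*

$$Q[\mathbf S]\ge\max_{\mathbf z}L.\tag{1}$$

**Proposition 2 (Upper bound).** *Let $\mathbf S_1\prec\dots\prec\mathbf S_k$ be a partial topological order of $\mathbf S$. With $\mathbf A=\mathbf A^*$, every SCM compatible with $\mathcal P$ satisfies*

$$Q[\mathbf S]\le\min_{\mathbf z}\Big\{L-\sum_{\mathbf s_k}L\Big\}+Q[\mathbf S\setminus\mathbf S_k].\tag{2}$$

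The idea is that $Q[\mathbf D]$ is the probability that $\mathbf v$ satisfies the structural equations of $\mathbf D$. Discarding the equations of $\mathbf B$ can only raise this probability, and the equations of $\mathbf S$ and $\mathbf A$ hold independently. This gives (1). Lower bounds on the other values of $\mathbf s_k$ then limit the mass left for the value of interest, which gives (2).

**Example 1 (An instrument).** Take the PAG with edges $I\circ\!\!\to X$, $N\circ\!\!\to X$, $N\to Y$ and $X\to Y$, of which only the last is visible. Let $\mathbf S=\{Y\}$ and $\mathbf C=\mathbf V$. Then $\mathbf T=\{N\}$ and $\mathbf A^\circ=\mathbf A^*=\mathbf Z=\{I\}$, so

$$\max_i P(n,x,y\mid i)\le Q[Y]\le 1+\min_i\{P(n,x,y\mid i)-P(n,x\mid i)\}.$$

This is the interval of Bellot's Example 4. ∎

**Proposition 3 (Comparison with the natural bounds).** *Let $\mathbf X,\mathbf Y$ partition $\mathbf V$, and take $\mathbf S=\mathbf Y$ and $\mathbf C=\mathbf V$. For either choice of $\mathbf A$, the right side of (1) is at least $P(\mathbf x,\mathbf y)$, and the right side of (2) is at most $P(\mathbf x,\mathbf y)+1-P(\mathbf x)$.*

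For a general query, Partial IDP combines these bounds with the two exact reductions of IDP. We recall them for positive $P(\mathbf v)$. They play no part in Props. 1–3.

The *$pc$-component* of a set $\mathbf K$ consists of $\mathbf K$ and all nodes joined to it by a path with no visible edge on which every interior node is a collider. For $\mathbf K\subseteq\mathbf S$, the *region* $\mathcal R_{\mathbf K}$ is the union of the buckets of $\mathcal P_{\mathbf S}$ that meet the $pc$-component of $\mathbf K$ in $\mathcal P_{\mathbf S}$.

- **(I1)** (Jaber et al., 2018, Thm. 1.) Let $\mathbf C$ be a union of buckets of $\mathcal P$, one of which is $\mathbf K$. Suppose that in $\mathcal P_{\mathbf C}$ the $pc$-component of $\mathbf K$ contains no possible child of $\mathbf K$ outside $\mathbf K$. Then
$$Q[\mathbf C\setminus\mathbf K]=\frac{Q[\mathbf C]}{F}\sum_{\mathbf k}F,\qquad F=\prod_i P_{\mathbf v\setminus\mathbf c}(\mathbf k_i\mid\mathbf k_1,\dots,\mathbf k_{i-1}).$$
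Here $\mathbf K_1\prec\mathbf K_2\prec\cdots$ is a partial topological order of $\mathbf C$. The product ranges over the buckets contained in the closure of $\mathbf K$ under bi-directed edges of $\mathcal P_{\mathbf C}$.
- **(I2)** (Jaber et al., 2019, Thm. 1.) For $\mathbf K\subset\mathbf S$, put $\mathbf S'=\mathcal R_{\mathbf K}$ and $\mathbf S''=\mathcal R_{\mathbf S\setminus\mathbf S'}$. Then $Q[\mathbf S]=Q[\mathbf S']\,Q[\mathbf S'']/Q[\mathbf S'\cap\mathbf S'']$.

**Algorithm 1 (Bellot's Partial IDP, with $\mathbf A^*$).** Given $\mathcal P$ and disjoint $\mathbf X,\mathbf Y$, let $\mathbf D=\mathrm{PossAn}(\mathbf Y)_{\mathcal P_{\mathbf V\setminus\mathbf X}}$. Output $\sum_{\mathbf d\setminus\mathbf y}\mathrm{PID}(\mathbf D,\mathbf V)$, summing each endpoint separately. The function $\mathrm{PID}(\mathbf S,\mathbf C)$ has access to $Q[\mathbf C]$ and executes the first step that applies.

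1. If $\mathbf S=\emptyset$, return $[1,1]$. If $\mathbf S=\mathbf C$, return $[Q[\mathbf C],Q[\mathbf C]]$.
2. If (I1) applies to a bucket $\mathbf K\subseteq\mathbf C\setminus\mathbf S$, compute $Q[\mathbf C\setminus\mathbf K]$ and return $\mathrm{PID}(\mathbf S,\mathbf C\setminus\mathbf K)$.
3. If a bucket $\mathbf K$ of $\mathcal P_{\mathbf S}$ has $\mathcal R_{\mathbf K}\ne\mathbf S$, call $\mathrm{PID}(\cdot,\mathbf C)$ on the sets $\mathbf S'$, $\mathbf S''$ and $\mathbf S'\cap\mathbf S''$ of (I2). From the resulting intervals $[\ell_j,h_j]$, $j=1,2,3$, return $[\ell_1\ell_2/h_3,\ h_1h_2/\ell_3]$.
4. Otherwise return (1) and (2), with $Q[\mathbf S\setminus\mathbf S_k]$ replaced by the upper endpoint of $\mathrm{PID}(\mathbf S\setminus\mathbf S_k,\mathbf C)$.

**Proposition 4 (Soundness).** *Algorithm 1 terminates. In every compatible SCM with positive $P(\mathbf v)$, its output contains $P_{\mathbf x}(\mathbf y)$.*

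## 5 The Necessity of the Correction

Bellot's Props. 3 and 4 assert (1) and (2) with $\mathbf A=\mathbf A^\circ$. The next result shows that Props. 1 and 2 contain every valid instance of these assertions.

**Proposition 5 (Exact range of validity).** *Fix $\mathcal P$, $\mathbf S$, $\mathbf C$ and a partial topological order of $\mathbf S$, and let each variable have at least two values. The following are equivalent.*

- (a) *No edge of $\mathcal P$ is directed from $\mathbf S$ to $\mathbf A^\circ$.*
- (b) $\mathbf A^\circ=\mathbf A^*$.
- (c) *The bound (1) with $\mathbf A=\mathbf A^\circ$ is valid for $\mathcal P$.*
- (d) *The bound (2) with $\mathbf A=\mathbf A^\circ$ is valid for $\mathcal P$.*

*If (a) fails, both bounds are violated by a compatible SCM whose distribution is positive and faithful.*

Condition (a) holds in all of Bellot's worked examples. The gap in the published proof is the passage to a manipulated PAG, which removes the arrows from $\mathbf S$ to its complement. That operation preserves $Q[\mathbf S]$ but can change $Q[\mathbf W]$, and with it $L$.

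One might hope that the reductions of IDP eliminate the bad inputs before the bounds are called. They do not.

**Example 2 (Partial IDP with $\mathbf A^\circ$ is unsound).** Consider the diagram

$$
Y_1\leftrightarrow Y_2\leftrightarrow Y_3\leftrightarrow Y_4\leftrightarrow X_2\leftrightarrow X_1,
\qquad Y_2\to X_1\to Y_4,\qquad X_2\to Y_3.
$$

It is ancestral. Interior nodes of an inducing path are colliders that have children, so the only candidates are $Y_1\leftrightarrow Y_2\leftrightarrow Y_3$ and the subpaths of $Y_2\to X_1\leftrightarrow X_2\leftrightarrow Y_4$ with at least two edges. Each has a collider that is an ancestor of neither endpoint. The diagram is therefore a MAG.

The standard orientation rules (Zhang, 2008b) show that all its marks, except the one at $Y_1$, appear in the PAG:

- The triples $(Y_1,Y_2,Y_3)$, $(Y_2,Y_3,Y_4)$, $(Y_2,Y_3,X_2)$, $(Y_3,Y_4,X_1)$ and $(Y_2,X_1,X_2)$ are unshielded colliders.
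- The unshielded non-colliders $(Y_1,Y_2,X_1)$ and $(Y_2,X_1,Y_4)$ force $Y_2\to X_1\to Y_4$.
- The discriminating path $\langle Y_2,X_1,X_2,Y_4\rangle$ forces $X_1\leftrightarrow X_2\leftrightarrow Y_4$.
- The unshielded non-collider $(X_1,X_2,Y_3)$ forces $X_2\to Y_3$.

Each directed edge is visible, since its source receives an arrowhead from a node not adjacent to its target (Zhang, 2008a).

Now query $P_{x_1,x_2}(y_1,\dots,y_4)$. Step 2 does not apply, because each of $X_1,X_2$ has a child in its $pc$-component. Step 3 does not apply, because every region is all of $\mathbf Y$. Step 4 has $\mathbf W=\mathbf V$, $\mathbf T=\{X_2\}$, $\mathbf Z=\emptyset$ and $\mathbf A^\circ=\{X_1\}$. The published algorithm thus reports

$$P_{\mathbf x}(\mathbf y)\ge P(\mathbf y,x_2\mid x_1).$$

Let $Y_2$ be a fair coin, let $X_1=Y_2$, and let all other variables be $0$. At the all-zero assignment the report reads $1/2\ge1$. The violation survives a small positive and faithful perturbation, as in the proof of Prop. 5. With $\mathbf A^*=\emptyset$, the lower bound is instead $P(\mathbf x,\mathbf y)=1/2$. ∎

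## 6 Conclusions

Bellot's bounds follow from reading each $Q[\mathbf D]$ as the probability that a set of equations holds. The PAG serves only to certify that certain arrows and confounders are absent. The conditioning set must be unconfounded with $\mathbf S$ and must also exclude its possible descendants. The published bounds are valid exactly when $\mathbf A^\circ$ already meets the second requirement, and imposing it repairs all remaining cases.

# Appendix

## A Related Work and Limitations

### A.1 Related work

The form of (1) and (2), the statement of Prop. 3 and the algorithm are Bellot's. They extend bounds for a known diagram due to Zhang and Bareinboim (2020).

The ingredients of our proof are classical. The marginalization rule in Lemma 1 and the factorization of $Q$ over unconfounded sets are due to Tian and Pearl (2002). The closest earlier argument is that of Kang and Tian (2006). Their Lemma 4 implies that $Q[\mathbf D]$ decreases as $\mathbf D$ grows, and they combine this with maximization over irrelevant arguments to recover the instrumental inequality of Pearl (1995). Finkelstein and Shpitser (2020) derive bounds from implications between counterfactual events. Obtaining upper bounds from lower bounds by normalization is a standard device, familiar from the natural bounds.

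What we add is the observation that these ingredients suffice for the PAG bounds, together with the correction, Prop. 5 and Example 2.

### A.2 Limitations

We take the true PAG as given and do not claim that the bounds are sharp. Props. 1–3 need neither faithfulness nor positivity. Prop. 4 assumes positivity so that the algorithm's quotients are defined and, like the original, relies on the identities (I1) and (I2). We do not address Bellot's results on enumerating diagrams.

## B Proofs

Fix an SCM compatible with $\mathcal P$. For an assignment $\mathbf v$ and $\mathbf D\subseteq\mathbf V$, define the event

$$E_{\mathbf D}=\{\mathbf u:\ f_V(\mathbf{pa}_V,\mathbf u_V)=v\ \text{ for every }V\in\mathbf D\},$$

where $v$ and $\mathbf{pa}_V$ are read from $\mathbf v$. It depends on $\mathbf v$ only through $\mathbf D$ and its parents, and it shrinks as $\mathbf D$ grows.

**Lemma 1.** *We have $Q[\mathbf D]=P(E_{\mathbf D})$. If $\mathbf H$ is disjoint from $\mathbf D$ and contains no parent of a member of $\mathbf D$, then $\sum_{\mathbf h}Q[\mathbf D\cup\mathbf H]=Q[\mathbf D]$.*

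*Proof.* Given $\mathbf u$ and $\mathbf v\setminus\mathbf d$, the equations of $\mathbf D$ have exactly one solution, by acyclicity. That solution is the value of $\mathbf D$ under $do(\mathbf v\setminus\mathbf d)$, which proves the first claim. By the same uniqueness, the events $E_{\mathbf H}$ partition the exogenous space as $\mathbf h$ varies. Since $E_{\mathbf D}$ does not depend on $\mathbf h$, we get $\sum_{\mathbf h}P(E_{\mathbf D}\cap E_{\mathbf H})=P(E_{\mathbf D})$. ∎

**Proposition 1 restated.** *With $\mathbf A=\mathbf A^*$, we have $Q[\mathbf S]\ge\max_{\mathbf z}L$.*

*Proof.* The set $\mathbf A$ avoids $\mathbf S\cup\mathbf T$. By (F2), $E_{\mathbf S}$ and $E_{\mathbf A}$ therefore involve disjoint sets of exogenous variables and are independent. Hence

$$Q[\mathbf W]=P(E_{\mathbf W})\le P(E_{\mathbf S}\cap E_{\mathbf A})=Q[\mathbf S]\,Q[\mathbf A].$$

Every member of $\mathbf S\cup\mathbf B$ lies in $\mathrm{PossDe}(\mathbf S\cup\mathbf T)_{\mathcal P_{\mathbf C}}$, so by (F1) it has no child in $\mathbf A$. Lemma 1 gives $Q[\mathbf A]=\sum_{\mathbf s,\mathbf b}Q[\mathbf W]$. Thus $L\le Q[\mathbf S]$ at every $\mathbf v$, including those where the denominator vanishes and $L=0$. By (F1), $Q[\mathbf S]$ does not depend on $\mathbf z$, so we may maximize over $\mathbf z$. ∎

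**Proposition 2 restated.** *With $\mathbf A=\mathbf A^*$, we have $Q[\mathbf S]\le\min_{\mathbf z}\{L-\sum_{\mathbf s_k}L\}+Q[\mathbf S\setminus\mathbf S_k]$.*

*Proof.* We have just shown that $Q[\mathbf S]-L\ge0$ at every $\mathbf v$. Therefore

$$Q[\mathbf S]-L\ \le\ \sum_{\mathbf s_k}\big(Q[\mathbf S]-L\big)\ =\ Q[\mathbf S\setminus\mathbf S_k]-\sum_{\mathbf s_k}L.$$

The equality is Lemma 1, as the last block $\mathbf S_k$ contains no parent of an earlier one. Neither $Q[\mathbf S]$ nor $Q[\mathbf S\setminus\mathbf S_k]$ depends on $\mathbf z$. Add $L$ to both sides and minimize over $\mathbf z$. ∎

This completes the proof of the bounds. The remaining proofs concern their consequences and the necessity of the correction.

**Proposition 3 restated.** *For $\mathbf S=\mathbf Y$ and $\mathbf C=\mathbf V=\mathbf X\cup\mathbf Y$, the expressions in (1) and (2) are at least as tight as the natural bounds.*

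*Proof.* The denominator of $L$ is at most $1$, and $E_{\mathbf V}\subseteq E_{\mathbf W}$. So $L\ge Q[\mathbf W]\ge P(\mathbf x,\mathbf y)$ at every assignment, which settles (1).

By Lemma 1, the expression in (2) before minimization equals $P_{\mathbf x}(\mathbf y)$ plus the sum of $P_{\mathbf x}(\mathbf y')-L(\mathbf x,\mathbf y')$ over those $\mathbf y'\ne\mathbf y$ that agree with $\mathbf y$ outside $\mathbf S_k$. Each term is at most $P_{\mathbf x}(\mathbf y')-P(\mathbf x,\mathbf y')$. This difference is nonnegative for every $\mathbf y'$, since $E_{\mathbf V}\subseteq E_{\mathbf Y}$. The expression is therefore at most

$$P_{\mathbf x}(\mathbf y)+\sum_{\mathbf y'\ne\mathbf y}\big(P_{\mathbf x}(\mathbf y')-P(\mathbf x,\mathbf y')\big)=1-P(\mathbf x)+P(\mathbf x,\mathbf y).\qquad∎$$

**Proposition 4 restated.** *Algorithm 1 terminates, and it is sound when $P(\mathbf v)$ is positive.*

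*Proof.* Every recursive call lowers $|\mathbf S|+|\mathbf C|$. This needs checking only for $\mathbf S''$ in step 3. If $\mathbf S''$ contained the bucket $\mathbf K$, some node of $\mathbf K$ would lie in the $pc$-component of a node outside $\mathbf S'$. By symmetry, the latter node would belong to $\mathcal R_{\mathbf K}=\mathbf S'$, a contradiction. So $\mathbf S''\ne\mathbf S$.

By induction on $|\mathbf S|+|\mathbf C|$, each call returns an interval $[\ell,h]$ with $0<\ell\le Q[\mathbf S]\le h$. Step 1 is exact, and every $Q[\cdot]$ is at least $P(\mathbf v)>0$. Step 2 is justified by (I1), and step 3 by (I2). Step 4 follows from Props. 1 and 2 and from $L\ge Q[\mathbf W]>0$.

Finally, by (F1), $\mathbf D$ contains all its parents outside $\mathbf X$. Lemma 1 shows that $Q[\mathbf D]$ is the marginal of $Q[\mathbf V\setminus\mathbf X]=P_{\mathbf x}(\mathbf v\setminus\mathbf x)$ on $\mathbf D$. Hence $P_{\mathbf x}(\mathbf y)=\sum_{\mathbf d\setminus\mathbf y}Q[\mathbf D]$. ∎

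**Proposition 5 restated.** *Conditions (a)–(d) are equivalent. When they fail, a positive and faithful compatible SCM violates both published bounds.*

*Proof.* To see that (a) implies (b), suppose $\mathbf A^\circ\ne\mathbf A^*$. Then $\mathcal P_{\mathbf C}$ has a path from $\mathbf S$ to $\mathbf A^\circ$ on which each node is a possible parent of the next. Take a shortest one, and call its first two nodes $S_0$ and $A_0$. The node $A_0$ lies in $\mathbf W$, because the last node does. It is outside $\mathbf S$ by minimality. It is outside $\mathrm{PossDe}(\mathbf T)_{\mathcal P_{\mathbf C}}$, because the last node is. Thus $A_0\in\mathbf A^\circ$. In particular $A_0\notin\mathbf T$, so the first edge is visible and must be $S_0\to A_0$, contrary to (a).

Props. 1 and 2 show that (b) implies (c) and (d).

It remains to refute (c) and (d) given an edge $S_0\to A_0$ with $S_0\in\mathbf S$ and $A_0\in\mathbf A^\circ$. Take any MAG represented by $\mathcal P$, and replace each bi-directed edge by its own binary latent common cause. The resulting DAG has that MAG as its marginal (Richardson and Spirtes, 2002, Sec. 6), and it contains $S_0\to A_0$.

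Label two values of each variable $0$ and $1$. Let $S_0$ be a fair coin, let $A_0=S_0$, and let every other variable be $0$. At any assignment with $\mathbf A^\circ=\mathbf 0$, the denominator of $L$ is $1/2$. There $L=1$ if $\mathbf w=\mathbf 0$, and $L=0$ otherwise. It suffices to violate each bound at one value of $\mathbf z$.

- At $\mathbf v=\mathbf 0$ we have $L=1>1/2=Q[\mathbf S]$, so (1) fails.
- If $S_0\in\mathbf S_k$, change the coordinate $S_0$ of $\mathbf 0$ to $1$. The expression in (2) is then $0-1+1=0$, whereas $Q[\mathbf S]=1/2$.
- If $S_0\notin\mathbf S_k$, change one coordinate in $\mathbf S_k$ to $1$ instead. The expression in (2) is then $0-1+1/2<0$.

These violations are strict. Every $Q[\cdot]$ is a polynomial in the conditional probability tables of the DAG, and the denominators used are nonzero. The violations therefore persist for all nearby tables. For a DAG with finite state spaces, the tables giving an unfaithful distribution have Lebesgue measure zero (Meek, 1995, Thm. 7). We may thus choose nearby tables that are positive and faithful. Realizing them with independent private noises gives the required SCM. ∎
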